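# Optimal Bandwidth Selection for Spatio-Temporal Data with Unknown Correlation: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

To choose a bandwidth for correlated data, one must tell the mean from the errors. We determine when this can be done as well as by an oracle, uniformly over all means. We study local linear smoothing in time combined with spatial smoothing at fixed locations, over suitable finite sets of candidates. The errors are sums of Gaussian or linear processes with arbitrary spatial patterns that vary smoothly in time. At large time scales, their covariances are assumed nonnegative, with Hurst exponent bounded away from one. For a closed, convex, scale-invariant family of such large-scale covariances, asymptotically optimal selection is possible if and only if no two distinct members differ by a difference of continuous covariance functions. When this condition holds, a corrected cross-validation score is optimal, provided that the spatial smoothers retain a fixed share of the error variance. When it fails, no selector is optimal. In particular, an unknown mixture of long-memory components costs nothing asymptotically, whereas a weak autoregressive component of unknown range can cost a constant factor.

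**KEYWORDS:** bandwidth selection, bimodal kernel, correlated errors, cross-validation, long memory, spatio-temporal data

## 1 | INTRODUCTION

A nonparametric analysis of spatio-temporal data usually estimates the mean by smoothing and then estimates the covariance from the residuals, as in Yang and Qiu [1]. The bandwidths of the first step depend on the covariance, which is available only after the second. This paper asks when that circle can be broken without loss.

Ordinary cross-validation (CV) fails under correlation because it treats correlated errors as part of the mean [2–4]. For short memory, one can delete a block of neighbours [5] or use a bimodal kernel that vanishes at zero [6,7]. Yang and Qiu use the latter device. Hall, Lahiri and Polzehl [8] obtained first-order optimal bandwidths for a smooth mean under short or long memory, provided that a block length or leave-out number is chosen suitably. Plug-in methods for long memory estimate a single memory parameter and a derivative of the mean [9,10]. Caron, Dedecker and Michel [11] proved oracle inequalities up to constant factors, with penalties that involve the error covariance. These works give sufficient conditions for particular procedures. To our knowledge, it has not been determined how much must be known about the correlation for any procedure to be optimal.

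In this paper, we give a necessary and sufficient condition, called *rigidity*, within the class of errors described in Section 2. No assumption is made on the mean. Under rigidity, a CV score corrected by residual cross-products is asymptotically optimal (Theorem 1). Without it, every selector loses a constant factor (Theorem 2). For the temporal bandwidth this factor is finite, but its worst value diverges as the bound on the Hurst exponent approaches one (Theorem 3). Mixtures of power-law covariances are rigid, and an explicit iteration of the bimodal kernel handles all of them without estimating a memory parameter (Corollary 1).

Several of our tools are borrowed. Correcting a score with residual autocovariances goes back to Altman [2], and our passage from risk estimates to optimality follows Li [12]. The duality argument is in the spirit of Donoho [13]. The explicit kernel is a form of generalized jackknife [14]. The constant-factor rule in Theorem 3 is related to parameter choices in inverse problems that do not use the noise level [15].

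The model and the score are described in Section 2, and the main results are stated in Section 3. Section 4 applies them to long-memory errors, and Section 5 concludes. All proofs are in the Appendix.

## 2 | SPATIO-TEMPORAL MODEL AND BANDWIDTH SELECTION

### 2.1 | The model and its estimation

Let $y_i\in\mathbb R^m$ contain the observations at $m$ fixed locations at time $t_i=i/n$. We assume

$$y_i=\lambda_i+\varepsilon_i,\qquad \varepsilon_i=\sum_{k=1}^q H_k(t_i)\,e_{ki},\qquad i=1,\dots,n. \tag{1}$$

The means $\lambda_i$ are arbitrary vectors. The sequences $(e_{ki})_i$ are independent, centred and stationary, with autocovariances $\gamma_k$. The functions $H_k:[0,1]\to\mathbb R^m$ are spatial patterns. Both $m$ and $q$ may depend on $n$ in any way. The covariance in (1) can be nonseparable, and nonstationary in both space and time.

Stack the data, means and errors into $y,\lambda,\varepsilon\in\mathbb R^{nm}$. Let $A_\ell$ be the $n\times n$ local linear smoothing matrix with kernel $K(u)=\frac34(1-u^2)_+$ and bandwidth $\ell/n$, where $\ell$ is an integer. For a deterministic $m\times m$ spatial smoothing matrix $B$, the estimator and its loss are

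$$\widehat\lambda=Sy,\qquad S=A_\ell\otimes B,\qquad L(\ell,B)=|Sy-\lambda|^2 .$$

When $B$ is a local linear smoother, $\widehat\lambda$ agrees with the mean estimator of [1] at times more than $\ell$ steps from either end.

A *selector* uses the data to choose $(\widehat\ell,\widehat B)$ from a finite set $\mathcal L_n\times\mathcal B_n$. It is *$c$-optimal* if

$$\sup\,P\Big\{L(\widehat\ell,\widehat B)>c\min_{\mathcal L_n\times\mathcal B_n}L\Big\}\longrightarrow0,$$

where the supremum is over all $\lambda$ and all errors under consideration. It is *asymptotically optimal* if it is $c$-optimal for every $c>1$.

### 2.2 | Description of the temporal covariance

Fix $0\le D<1/2$, and put $\kappa=1-2D$ and $T(u)=(1-|u|)_+$. For an autocovariance $\gamma$, define

$$s_\gamma(\ell)=\sum_j T(j/\ell)\gamma(j),\qquad \Gamma_{\gamma,\ell}=\frac1{s_\gamma(\ell)}\sum_j\gamma(j)\,\delta_{j/\ell},$$

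where $\delta_u$ is the unit mass at $u$. Thus $\ell s_\gamma(\ell)$ is the variance of a sum of $\ell$ consecutive terms, and $\Gamma_{\gamma,\ell}$ is the covariance seen at scale $\ell$.

A *profile* is an even, nonnegative, positive definite Radon measure $\Gamma$ on $\mathbb R$. Put $\Phi_\Gamma(r)=\int T(u/r)\,\Gamma(du)$. Let $\mathcal P_D$ be the set of profiles for which $r^{-2D}\Phi_\Gamma(r)$ is nonincreasing. This says that the Hurst exponent is at most $1/2+D$ at every scale. A *profile cone* is a convex cone $\mathcal C\subset\mathcal P_D$, containing $0$, that is closed under dilations $u\mapsto cu$ and under vague limits.

A class $\mathcal F$ of autocovariances is *of type $\mathcal C$* if the following two conditions hold.

1. There are constants $C_{\mathcal F}$ and $\ell_0$ such that, for all $\gamma\in\mathcal F$ and integers $r\ge\ell\ge\ell_0$, we have $s_\gamma(\ell)>0$ and
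$$\sum_{|j|\le r}|\gamma(j)|\le C_{\mathcal F}(r/\ell)^{2D}s_\gamma(\ell). \tag{2}$$
2. Every vague limit of $\Gamma_{\gamma,\ell}$, along sequences with $\gamma\in\mathcal F$ and $\ell\to\infty$, belongs to $\mathcal C$.

For example, an absolutely summable autocovariance with positive sum has the limit $\delta_0$. Every profile cone has a canonical class of its type,

$$\mathcal F(\mathcal C)=\{\gamma^\Gamma:\Gamma\in\mathcal C,\ \Gamma\neq0\},\qquad \gamma^\Gamma(j)=\int T(u-j)\,\Gamma(du).$$

**Definition.** A profile cone $\mathcal C$ is *rigid* if the identity

$$\Gamma_0+g_0(u)\,du=\Gamma_1+g_1(u)\,du, \tag{3}$$

with $\Gamma_0,\Gamma_1\in\mathcal C$ and continuous stationary covariance functions $g_0,g_1$, implies $\Gamma_0=\Gamma_1$.

In (3), $g_0$ and $g_1$ play the part of covariances of random means. The identity describes two ways of splitting the same data into mean and error.

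### 2.3 | Modification of the cross-validation score

A *test function* is an even, Lipschitz, compactly supported function $w$. Write $\widehat w(\omega)=\int w(u)\cos(\omega u)\,du$. With residuals $r_i=y_i-\widehat\lambda_i$, define

$$\mathrm{CV}_w(\ell,B)=\sum_{i=1}^n|r_i|^2+\frac1\ell\sum_{i,j=1}^n w\Big(\frac{i-j}\ell\Big)\,r_i^TBr_j . \tag{4}$$

The proposed selector minimizes (4). We call a test function $w$ an *$\eta$-correction* for $\mathcal C$ if

$$\sup_\omega|\widehat w(\omega)|\le\eta,\qquad \Big|\int(w-2K)\,d\Gamma\Big|\le\eta\,\Phi_\Gamma(1)\quad\text{for all }\Gamma\in\mathcal C. \tag{5}$$

The first requirement makes the added term insensitive to the mean. The second makes it offset the optimism of the residual sum of squares, whichever profile is the true one.

## 3 | STATISTICAL PROPERTIES

We use the following conditions, in which $C_0$ is a fixed constant.

**(C1)** We have $\min\mathcal L_n\to\infty$, $|\mathcal B_n|\sum_{\ell\in\mathcal L_n}(\ell/n)^\kappa\to0$, and $\|B\|\le C_0$ for all $B\in\mathcal B_n$.

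**(C2)** All $\gamma_k$ belong to a class $\mathcal F$ of type $\mathcal C$. Each $(e_{ki})_i$ is Gaussian, or is a linear process in independent standardized innovations with fourth moments at most $C_0$. Each $H_k$ is $C_0$-Lipschitz and is normalized by $\max_t|H_k(t)|=1$.

**(C3)** For every candidate $(\ell,B)$,
$$\sum_k s_{\gamma_k}(\ell)\,\frac1n\sum_i|BH_k(t_i)|^2\ \ge\ C_0^{-1}\sum_k s_{\gamma_k}(\ell).$$

Condition (C1) allows a geometric grid of ratio $1+1/\log n$ between $\log n$ and $n^{1-\epsilon}$, with polylogarithmically many spatial smoothers. Condition (C3) says that spatial smoothing retains a fixed share of the error variance. This is the usual situation when a spatially continuous error field is sampled densely. For $B=I$, it follows from (C2) after enlarging the constant.

**Theorem 1.** *Let $\mathcal C\subset\mathcal P_D$ be a profile cone.*

*(i) $\mathcal C$ is rigid if and only if it has an $\eta$-correction for every $\eta>0$.*

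*(ii) There are $\eta_0,C_1>0$, depending only on $C_0$, with the following property. If $w$ is an $\eta$-correction with $\eta\le\eta_0$, then under (C1)–(C3) the minimizer of $\mathrm{CV}_w$ is $(1+C_1\eta)$-optimal.*

*(iii) If $\mathcal C$ is rigid, then for every class $\mathcal F$ of type $\mathcal C$ there is a deterministic sequence $w_n$ for which the minimizer of $\mathrm{CV}_{w_n}$ is asymptotically optimal under (C1)–(C3).*

The lower bounds already hold in the simplest special case of (1).

**(C4)** We have $m=1$ and $\mathcal B_n=\{1\}$, and the errors are stationary and Gaussian. The set $\mathcal L_n$ satisfies (C1), the ratios of its consecutive elements tend uniformly to one, and $\max\mathcal L_n/\min\mathcal L_n\to\infty$.

**Theorem 2.** *Suppose that the profile cone $\mathcal C$ is not rigid. Then there is $c>1$, depending only on $\mathcal C$, such that under (C4) every selector satisfies*

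$$\liminf_{n\to\infty}\ \sup_{\lambda,\ \gamma\in\mathcal F(\mathcal C)}P\Big\{L(\widehat\ell)>c\min_{\ell\in\mathcal L_n}L(\ell)\Big\}\ \ge\ \frac12 .$$

Thus optimal selection is possible for all classes of type $\mathcal C$ exactly when $\mathcal C$ is rigid. Moreover, if any selector is asymptotically optimal for $\mathcal F(\mathcal C)$ under (C4), then so is one of the form (4).

The next result bounds the cost when only $D$ is known.

**Theorem 3.** *Let $\mathcal C=\mathcal P_D$. There are absolute constants $c_2,C_2,C_3>0$ such that the following hold.*

*(i) Under (C1) and (C2) with $\mathcal B_n=\{I\}$, the minimizer of $\mathrm{CV}_w$ with $w=C_2\kappa^{-2}T$ is $C_3\kappa^{-2}$-optimal.*

*(ii) Under (C4), no selector is $c$-optimal over $\mathcal F(\mathcal P_D)$ with $c<c_2\kappa^{-1}$.*

**Remark.** For $D>0$ and small $\theta>0$, both $\delta_0$ and $\delta_0+\theta e^{-|u|}du$ belong to $\mathcal P_D$, and no cone containing both is rigid. The second profile describes white noise plus a weak AR(1) component. So such a component rules out uniform optimality if its range is unknown and may be comparable with the bandwidth.

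## 4 | APPLICATION TO LONG-MEMORY ERRORS

Let $\Pi_0=\delta_0$ and $\Pi_d=d(2d+1)|u|^{2d-1}du$ for $0<d\le D$. Then $\Phi_{\Pi_d}(r)=r^{2d}$, and $\gamma^{\Pi_d}$ is the autocovariance of fractional Gaussian noise with Hurst exponent $1/2+d$. Let $\mathcal C_D$ be the set of mixtures of these profiles by finite measures on $[0,D]$. It is a profile cone, because $d\mapsto\Pi_d$ is vaguely continuous.

For $\Lambda>1$ and an integer $N\ge1$, put

$$\widetilde K(u)=\sum_{j=0}^N(-1)^j\binom Nj K(\Lambda^ju),\qquad w=2(K-\widetilde K). \tag{6}$$

For $N=1$, $\widetilde K(u)=K(u)-K(\Lambda u)$ is a bimodal kernel vanishing at zero. Larger $N$ repeats the same operation.

**Corollary 1.** *The function $w$ in (6) is an $\eta$-correction for $\mathcal C_D$ with*

$$\eta=\max\big[\,2\{(1+1/\Lambda)^N-1\},\ 3\exp(-N\Lambda^{-2D})\,\big].$$

*This tends to zero as $\Lambda\to\infty$ with $N=\lceil\Lambda^{D+1/2}\rceil$. Hence $\mathcal C_D$ is rigid, and Theorem 1 applies to all finite unions of the following classes:*

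*(a) all mixtures of fractional Gaussian noise autocovariances with Hurst exponents in $[1/2,1/2+D]$;*

*(b) the positive multiples of an absolutely summable $\gamma$ with positive sum;*

*(c) the positive multiples of a nonnegative $\gamma$ for which $s_\gamma$ is regularly varying with index in $[0,2D)$.*

A single score therefore comes within any prescribed factor greater than one of the oracle for all these errors. The memory may differ between locations, and the weights of the components may depend on $n$.

In Theorem 1(iii), the sequence $w_n$ depends on the class $\mathcal F$. This dependence cannot be removed, even for errors that do not change with $n$.

**Theorem 4.** *Assume (C4). Suppose that a selector is asymptotically optimal for each fixed nonzero, nonnegative, summable autocovariance. Then there is a fixed nonnegative autocovariance $\gamma$, with $s_\gamma$ slowly varying, such that for $\lambda=0$ we have $L(\widehat\ell)/\min_\ell L(\ell)\to\infty$ in probability along a subsequence.*

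## 5 | CONCLUDING REMARKS

Within the model considered here, the possibility of optimal smoothing is decided by the ambiguity (3). Strong dependence is not an obstacle in itself. Power-law errors reveal their behaviour at the scale of the bandwidth through their behaviour at finer scales, and the score (4) performs that extrapolation.

The results are asymptotic. The kernel (6) needs $\ell$ to be large compared with $\Lambda^N$, and we make no claim about its finite-sample performance. Antipersistent errors and locations that change over time are not covered. Theorem 3 leaves a gap between $\kappa^{-1}$ and $\kappa^{-2}$.

## APPENDIX: PROOFS

### A.1 | Preliminaries

Below, $c$ and $C$ denote positive constants, and $o(1)$ terms are uniform over candidates, means and errors.

We have $\widehat K(\omega)=3(\sin\omega-\omega\cos\omega)/\omega^3$. Consequently $|\widehat K(\omega)|\le C/(1+\omega^2)$, $|\omega\widehat K'(\omega)|\le C$, and $1-\widehat K(\omega)$ lies between two positive multiples of $\min(\omega^2,1)$. Also $T\le C\,K*K$.

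For $\Gamma\in\mathcal P_D$ and $r\ge1/2$,

$$\Gamma([-r,r])\le2\Phi_\Gamma(2r)\le2(2r)^{2D}\Phi_\Gamma(1). \tag{7}$$

By the Bochner–Schwartz theorem, $\Gamma$ has an even nonnegative spectral measure $\nu$, with $\int\varphi\,d\Gamma=\int\widehat\varphi\,d\nu$ for even Schwartz functions $\varphi$. Convolution with narrowing Gaussian densities extends this identity to $\varphi=e^{-|u|}$, by monotone convergence on the spectral side. With (7), this gives

$$\int(1+\omega^2)^{-1}d\nu\le C\Phi_\Gamma(1) \tag{8}$$

for an absolute $C$. Dominated convergence then extends the identity to test functions with $\widehat\varphi(\omega)=O(\omega^{-2})$.

If $\mathcal F$ is of type $\mathcal C$, then (2) bounds the total variation of $\Gamma_{\gamma,\ell}$ on compact sets. Passing to subsequences shows that, for every test function $\varphi$,

$$\limsup_{\ell\to\infty}\ \sup_{\gamma\in\mathcal F}\int\varphi\,d\Gamma_{\gamma,\ell}\ \le\ \sup\Big\{\int\varphi\,d\Gamma:\ \Gamma\in\mathcal C,\ \Phi_\Gamma(1)=1\Big\}. \tag{9}$$

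We next check that $\mathcal F(\mathcal C)$ is of type $\mathcal C$. The sequence $\gamma^\Gamma$ is an autocovariance: $\sum x_ix_j\gamma^\Gamma(i-j)$ is the $\nu$-integral of the squared modulus of the Fourier transform of a step function. The sum $\sum_j\varphi(j/\ell)\gamma^\Gamma(j)$ is the $\Gamma$-integral of the linear interpolant of $\varphi(\cdot/\ell)$ at the integers. Hence $s_{\gamma^\Gamma}(\ell)=\Phi_\Gamma(\ell)$ for integer $\ell$, and

$$\sum_j\varphi(j/\ell)\gamma^\Gamma(j)=\int\varphi(u/\ell)\,\Gamma(du)+O\{\Phi_\Gamma(\ell)/\ell\}. \tag{10}$$

Since $\mathcal C$ is closed and dilation invariant, (10) places all vague limits in $\mathcal C$. Condition (2) follows from $\sum_{|j|\le r}\gamma^\Gamma(j)\le2\Phi_\Gamma(2r+2)$.

Say that a family $Q=Q_\ell$ of $n\times n$ matrices *has kernel* $\varphi$, a test function, if

$$|Q_{ij}|\le C\ell^{-1}\mathbf 1\{|i-j|\le C\ell\}\quad\text{for all }i,j,$$
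$$Q_{ij}=\ell^{-1}\varphi\{(i-j)/\ell\}+O(\ell^{-2})\quad\text{for }C\ell<i\le n-C\ell .$$

Such matrices have bounded norm. Transposition preserves the kernel, and the kernel of a product is the convolution of the kernels. The matrix $A_\ell$ has kernel $K$.

The matrix $W$ with entries $\ell^{-1}w\{(i-j)/\ell\}$ has kernel $w$, and

$$\|W\|\le\sup|\widehat w|+O(1/\ell). \tag{11}$$

Indeed, compressing the operator of convolution by $\ell^{-1}w(\cdot/\ell)$ to step functions gives a matrix of norm at most $\sup|\widehat w|$. That matrix differs from $W$ by $O(\ell^{-2})$ on $O(\ell)$ diagonals.

Write $s_k=s_{\gamma_k}(\ell)$, $U=(n/\ell)\sum_ks_k$ and $\Sigma=\operatorname{Cov}(\varepsilon)$. For an $m\times m$ matrix $G$, let $h_k(G)=n^{-1}\sum_iH_k(t_i)^TGH_k(t_i)$.

**Lemma 1.** *Assume (C1) and (C2). If $Q$ has kernel $\varphi$ and $\|G\|\le C$, then*

$$E\,\varepsilon^T(Q\otimes G)\varepsilon=\frac n\ell\sum_ks_k\,h_k(G)\int\varphi\,d\Gamma_{\gamma_k,\ell}+o(U),$$
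$$\|\Sigma\|\le C(\ell/n)^\kappa U,\qquad \operatorname{Var}\{\varepsilon^T(Q\otimes G)\varepsilon\}\le C(\ell/n)^\kappa U^2 .$$

*Proof.* The expectation equals

$$\sum_k\sum_{i,j}Q_{ij}\,\gamma_k(i-j)\,H_k(t_i)^TGH_k(t_j).$$

By (2), $\sum_j|Q_{ij}\gamma_k(i-j)|\le Cs_k/\ell$ for each $i$. So the $O(\ell)$ boundary rows contribute $O(U\ell/n)$. Replacing $H_k(t_j)$ by $H_k(t_i)$ costs $O(U\ell/n)$. Replacing $Q_{ij}$ by $\ell^{-1}\varphi\{(i-j)/\ell\}$ costs $O(U/\ell)$. This proves the first formula and shows that the expectation is $O(U)$.

Since $|H_k|\le1$,

$$\|\Sigma\|\le\sum_k\sum_{|j|\le n}|\gamma_k(j)|\le C(n/\ell)^{2D}\sum_ks_k=C(\ell/n)^\kappa U .$$

Finally, write $\varepsilon=\Xi\xi$, where $\xi$ has independent standardized coordinates with bounded fourth moments. For $M=Q\otimes G$,

$$\operatorname{Var}(\varepsilon^TM\varepsilon)\le C\|\Xi^TM\Xi\|_F^2\le C\|\Sigma\|\,E|M\varepsilon|^2 .$$

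The first formula, applied to $Q^TQ\otimes G^TG$, gives $E|M\varepsilon|^2\le CU$. ∎

### A.2 | Proof of Theorem 1

*Part (i).* Suppose that $\mathcal C$ is rigid. By (7), the convex set $\mathcal C_1=\{\Gamma\in\mathcal C:\Phi_\Gamma(1)\le1\}$ is vaguely compact. So is $\mathcal D=\mathcal C_1-\mathcal C_1$. Let $\mathcal W$ be the convex set of test functions with $\sup|\widehat w|\le\eta$.

We use the minimax theorem [16]: the infimum and maximum can be interchanged for a function that is affine in both variables and continuous in the one ranging over a compact convex set. It gives

$$\inf_{w\in\mathcal W}\max_{\Delta\in\mathcal D}\int(2K-w)\,d\Delta=\max_{\Delta\in\mathcal D}\Big\{2\int K\,d\Delta-\sup_{w\in\mathcal W}\int w\,d\Delta\Big\}. \tag{12}$$

If the inner supremum on the right is finite, then $|\int w\,d\Delta|\le C\sup|\widehat w|$ for all test functions. By the Hahn–Banach and Riesz theorems, there is a finite even signed measure $\mu$ with $\int w\,d\Delta=\int\widehat w\,d\mu$. Hence $\Delta=g(u)\,du$, where $g(u)=\int\cos(u\omega)\,d\mu$. The Jordan decomposition of $\mu$ writes $g$ as a difference of continuous covariance functions, so rigidity forces $\Delta=0$.

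The value of (12) is therefore zero. Since $\mathcal D$ contains $\pm\mathcal C_1$, some $w\in\mathcal W$ satisfies (5).

Conversely, suppose that corrections exist for every $\eta$ and that (3) holds. Put $g=g_0-g_1$, which is the Fourier transform of a finite signed measure. By (5), $|\int Kg|\le C\eta$ for every $\eta$, so $\int Kg=0$. Applying this to all dilations of (3) gives

$$\int_0^x(x^2-u^2)g(u)\,du=0\quad\text{for all }x>0. \tag{13}$$

Differentiation yields $\int_0^xg=0$ for all $x$. Thus $g=0$ and $\Gamma_0=\Gamma_1$.

*Part (ii).* Put $b=(I-S)\lambda$, $V=E|S\varepsilon|^2$ and $R=EL=|b|^2+V$. Lemma 1, (9), the bound $T\le C\,K*K$ and (C3) give $V\ge cU$, with $c$ depending only on $C_0$.

Let $M=I+W\otimes(B+B^T)/2$. Since the residual vector is $b+(I-S)\varepsilon$,

$$\mathrm{CV}_w-|\varepsilon|^2=b^TMb+2b^TM(I-S)\varepsilon+\varepsilon^T\{(I-S)^TM(I-S)-I\}\varepsilon, \tag{14}$$
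$$L=|b|^2-2b^TS\varepsilon+|S\varepsilon|^2 .$$

The quadratic terms in $\varepsilon$ are finite sums of the forms in Lemma 1. The linear terms have variance at most $C\|\Sigma\|\,|b|^2$. So both right-hand sides have variance at most $C(\ell/n)^\kappa R^2$. By Chebyshev's inequality, a union bound and (C1),

$$\max\frac{|L-R|}R=o_p(1),\qquad \max\frac{\big|\mathrm{CV}_w-|\varepsilon|^2-E(\mathrm{CV}_w-|\varepsilon|^2)\big|}R=o_p(1), \tag{15}$$

where the maxima are over all candidates. This step holds for any fixed test function $w$.

It remains to compute the mean of (14). By (5) and (11),

$$\big|b^TMb-|b|^2\big|\le C_0\{\eta+o(1)\}|b|^2 .$$

Expand the last term of (14). The part $S^TS$ contributes $V$. The parts $-S-S^T+W\otimes(B+B^T)/2$ contribute

$$\frac n\ell\sum_ks_k\,h_k(B)\int(w-2K)\,d\Gamma_{\gamma_k,\ell}+o(U).$$

By (5) and (9), this is at most $\{C_0\eta+o(1)\}U$ in absolute value.

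The three remaining parts have kernels $K*w$ or $K*K*w$, and spatial factors of norm at most $\max(1,C_0)^3$. If $\Gamma\in\mathcal C$ and $\Phi_\Gamma(1)=1$, the integral of either kernel against $\Gamma$ is at most $\eta\int|\widehat K|\,d\nu\le C\eta$ in absolute value, by (8). Lemma 1 and (9) therefore bound these parts by $\{C\eta+o(1)\}U$.

Combining these bounds with (15), we obtain

$$\max\frac{\big|\mathrm{CV}_w-|\varepsilon|^2-L\big|}{L}\le C'\eta+o_p(1),$$

where $C'$ depends only on $C_0$. The term $|\varepsilon|^2$ is the same for all candidates. So, with probability tending to one, the minimizer of $\mathrm{CV}_w$ has loss at most $(1+2C'\eta)(1-2C'\eta)^{-1}\min L$. This proves (ii).

*Part (iii).* For each large $j$, take a $(1/j)$-correction. By (ii), there is $n_j$ such that, for all $n\ge n_j$, the loss ratio exceeds $1+C_1/j$ with probability at most $1/j$. Take the $n_j$ increasing, and use the $j$th correction for $n_j\le n<n_{j+1}$. ∎

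### A.3 | A reduction for the lower bounds

**Lemma 2.** *Let nonzero $\Gamma_0,\Gamma_1\in\mathcal C$ satisfy (3). Let $\nu_j$ and $\mu_j$ be the spectral measures of $\Gamma_j$ and $g_j$, and suppose that $\mu_j\le\nu_0+\nu_1$. For $\theta,\omega_0>0$ and $j=0,1$, define*

$$R_j(x)=\int\widehat K(x\omega)^2d\nu_j+\int\{1-\widehat K(x\omega)\}^2d\mu_j+\theta\{1-\widehat K(x\omega_0)\}^2,$$
$$\varrho=\inf_{x>0}\ \max_{j}\ \frac{R_j(x)}{\inf R_j}.$$

*Under (C4), the conclusion of Theorem 2 holds for every $c<\varrho$.*

*Proof.* The first term of $R_j$ equals $x^{-1}\int(K*K)(u/x)\,\Gamma_j(du)$. For $x\le1$, it is at least a positive multiple of $x^{-\kappa}$. The last term is bounded away from zero for $x\ge1$. Thus $\inf R_j>0$.

Fix $\epsilon>0$ and points $x_j$ with $R_j(x_j)\le(1+\epsilon)\inf R_j$. Put $\ell_*=2\min\mathcal L_n/\min(x_0,x_1)$. The ratios $\ell/\ell_*$, for $\ell\in\mathcal L_n$, are bounded away from zero. By (C4), they include points converging to $x_0$ and to $x_1$.

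*Two models with the same data.* Discretize an even measure $\Gamma$ by the sequence $i\mapsto\int T(\ell_*u-i)\,\Gamma(du)$. In model $j$, the error autocovariance is the discretization of $\Gamma_j$, which lies in $\mathcal F(\mathcal C)$. The mean is

$$\lambda_i=\zeta_i+(2\theta/\ell_*)^{1/2}\cos(i\omega_0/\ell_*).$$

Here $\zeta$ is a centred Gaussian sequence, independent of the errors, whose autocovariance is the discretization of $g_j(u)\,du$. By (3), the data have the same law in the two models.

*Expected loss.* With the expectation taken also over $\zeta$, we claim that, uniformly in $\ell\in\mathcal L_n$,

$$EL(\ell)=\frac n{\ell_*}R_j(\ell/\ell_*)\{1+o(1)\}. \tag{16}$$

The first term of $R_j$ comes from the errors, by Lemma 1 and (10).

For the second term, the autocovariance of $\zeta$ is $\ell_*^{-1}\{g_j(i/\ell_*)+o(1)\}$ uniformly in the lag $i$, because $g_j$ is bounded and uniformly continuous. Put $x=\ell/\ell_*$. At each interior time, Riemann sums give

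$$\ell_*E\{\zeta_i-(A_\ell\zeta)_i\}^2=g_j(0)+\int(K*K-2K)(v)\,g_j(xv)\,dv+o(1).$$

Apart from the $o(1)$, the right side is the second term of $R_j(x)$.

For the third term, interior rows of $A_\ell$ multiply the cosine by $\widehat K(x\omega_0)+o(1)$. For both parts of the mean, the $O(\ell)$ boundary rows contribute $O(\ell/\ell_*)=o(n/\ell_*)$. Since $\inf R_j>0$, (16) follows.

*Concentration.* Because $\mu_j\le\nu_0+\nu_1$, the covariance matrix of $\zeta$ is dominated by that of the discretization of $\Gamma_0+\Gamma_1$. By (7), the covariance matrices of $\zeta$ and $\varepsilon$ both have norm at most $C(n/\ell_*)^{2D}$.

Any Gaussian vector $Z$ satisfies $\operatorname{Var}|Z|^2\le4\|\operatorname{Cov}Z\|\,E|Z|^2$. Hence $\operatorname{Var}L(\ell)\le C(\ell_*/n)^\kappa\{EL(\ell)\}^2$. Condition (C1) gives $|\mathcal L_n|(\ell_*/n)^\kappa\to0$. So (16) also holds for $L(\ell)$ itself, uniformly in $\ell$, with $o_p(1)$ in place of $o(1)$.

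*Conclusion.* The ratio $\widehat x=\widehat\ell/\ell_*$ has the same law in both models. For at least one $j$, the event $R_j(\widehat x)\ge\varrho\inf R_j$ has probability at least $1/2$. On this event, in model $j$,

$$L(\widehat\ell)/\min L\ge\{1-o_p(1)\}\varrho/(1+\epsilon).$$

Take $\epsilon$ small. The supremum over deterministic means is at least the average over $\zeta$, which completes the proof. ∎

### A.4 | Proof of Theorem 2

Take $\Gamma_0\ne\Gamma_1$ satisfying (3). Then $\mu=\nu_1-\nu_0$ is a finite signed measure, with a nonzero Fourier transform $g$. We may take $\mu_0$ and $\mu_1$ to be its positive and negative parts, so that $\mu_j\le\nu_0+\nu_1$. Put

$$G(x)=\int\widehat K(x\omega)\,d\mu=\frac1x\int K(u/x)\,g(u)\,du .$$

This function is continuously differentiable, and it tends to zero at infinity by (7). If it were constant, (13) would give $g=0$. So $G'$ has no zero on some compact interval $J\subset(0,\infty)$ with nonempty interior.

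We now construct a background of mean and error that forces the best bandwidth into $J$. Let

$$v(x)=\int\widehat K(x\omega)^2d(\nu_0+\nu_1),\qquad \beta(x)=\{1-\widehat K(x)\}^2,\qquad \psi(t)=\inf_{x>0}\{v(x)+t\beta(x)\}.$$

The function $\psi$ is concave, and $\psi(t)/t\to0$ as $t\to\infty$. Moreover, $v(x)+t\beta(x)$ tends to infinity as $x\to0$ and to $t$ as $x\to\infty$. For large $t$, the infimum is therefore attained. Every minimizer has $\beta(x)\le\psi(t)/t$, so it lies near zero, where $\beta$ is strictly increasing.

Choose such a $t$ at which $\psi$ is differentiable. Every minimizer then satisfies $\beta(x)=\psi'(t)$, so the minimizer is unique. Choose $a>0$ so that $\Psi(x)=v(ax)+t\beta(ax)$ has its minimizer $x^*$ in the interior of $J$. Outside that interior, $\Psi\ge\Psi(x^*)+\epsilon$ for some $\epsilon>0$.

The function $v(ax)$ is the variance term of a profile $\Gamma^*\in\mathcal C$, namely a multiple of a dilation of $\Gamma_0+\Gamma_1$. Apply Lemma 2 to the profiles $\Gamma_j+M\Gamma^*$, with the same $\mu_j$ and with $\theta=Mt$ and $\omega_0=a$. Then $R_j=M\Psi+\rho_j$, where the $\rho_j$ are nonnegative and do not depend on $M$. Both $R_j$ are continuously differentiable, and

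$$R_0(x)-R_1(x)=\int\big[\{1-\widehat K(x\omega)\}^2-\widehat K(x\omega)^2\big]\,d\mu=g(0)-2G(x).$$

Fix $M$ so large that $M\epsilon>2\max_j\rho_j(x^*)$. Outside the interior of $J$, each ratio $R_j/\inf R_j$ then exceeds a constant greater than one. Inside, a common minimizer of $R_0$ and $R_1$ would satisfy $G'=0$, which is impossible. By compactness of $J$, we get $\varrho>1$, and Lemma 2 applies. ∎

### A.5 | Proof of Theorem 3

*Part (i).* Take $\Gamma\in\mathcal P_D$ with $\Phi_\Gamma(1)=1$, so that $\widehat T\,d\nu$ is a probability measure. Since $\widehat T(2\omega)=\widehat T(\omega)\cos^2(\omega/2)$,

$$\kappa/2\le1-2^{-\kappa}\le\Phi_\Gamma(1)-\Phi_\Gamma(2)/2=\int\sin^2(\omega/2)\,\widehat T(\omega)\,d\nu .$$

The Cauchy–Schwarz inequality and the bound $\sin^2(\omega/2)\le C\{1-\widehat K(\omega)\}$ give

$$\int(1-\widehat K)^2\,\widehat T\,d\nu\ge c\kappa^2 .$$

With $B=I$, the last term of (14) has a kernel $\varphi$ with

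$$\widehat\varphi=\widehat K^2-2\widehat K+C_2\kappa^{-2}\widehat T(1-\widehat K)^2 .$$

By (8), $\int|\widehat K|\,d\nu\le C$. Also $\int\widehat K^2d\nu\ge c$. For a large absolute constant $C_2$, it follows that

$$\int K*K\,d\Gamma\le\int\varphi\,d\Gamma\le C\kappa^{-2}\int K*K\,d\Gamma .$$

By Lemma 1 and (9), the mean of the last term of (14) lies between $\{1-o(1)\}V$ and $C\kappa^{-2}V$. The matrix $W$ is positive semidefinite, so (11) gives $|b|^2\le b^TMb\le C\kappa^{-2}|b|^2$. Therefore

$$\{1-o(1)\}R\le E(\mathrm{CV}_w-|\varepsilon|^2)\le C\kappa^{-2}R ,$$

and (15) completes the proof.

*Part (ii).* By decreasing $c_2$, we may assume $D\ge1/4$. Let $\Gamma_1$ and $\Gamma_0$ have the densities

$$\int_0^\infty e^{-a|u|}a^{-2D}da\qquad\text{and}\qquad\int_1^\infty e^{-a|u|}a^{-2D}da,$$

respectively. Both are positive definite. Each equals $|u|^{2D-1}$ times a nonincreasing function of $|u|$, so both belong to $\mathcal P_D$. They satisfy (3) with $g_1=0$ and $g_0(u)=\int_0^1e^{-a|u|}a^{-2D}da$. Use Lemma 2 with $\theta=\omega_0=1$.

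The spectral measure of $e^{-a|u|}$ is the Cauchy law $P_a$ of scale $a$. It satisfies $\int\widehat K^2dP_a\le C/a$ and $\int(1-\widehat K)^2dP_a\le Ca$. Hence $R_0(1)\le C$. Also $R_1(x)\to1$ as $x\to\infty$. Both infima are thus bounded by an absolute constant.

The law $P_a$ gives mass $1/2$ to each of $\{|\omega|\le a\}$ and $\{|\omega|\ge a\}$. It follows that

$$R_1(x)\ge c\int_0^{1/x}a^{-2D}da=\frac{c\,x^{-\kappa}}\kappa\qquad(x>0),$$
$$R_0(x)\ge c\int_{1/x}^1a^{-2D}da=\frac{c\,(1-x^{-\kappa})}\kappa\qquad(x\ge1).$$

So $R_0+R_1\ge c/\kappa$ everywhere, and $\varrho\ge c_2/\kappa$. ∎

### A.6 | Proof of Corollary 1

The Fourier transform of $K(\Lambda^j\cdot)$ is bounded by $\Lambda^{-j}$. Hence $\sup|\widehat w|\le2\{(1+1/\Lambda)^N-1\}$.

By homogeneity, $\int K(\Lambda^ju)\,d\Pi_d=\Lambda^{-2dj}\int K\,d\Pi_d$. Since $K\le\frac32T$,

$$\Big|\int(w-2K)\,d\Pi_d\Big|=2(1-\Lambda^{-2d})^N\int K\,d\Pi_d\le3\exp(-N\Lambda^{-2D}).$$

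Integrating over $d$ gives (5). Both bounds tend to zero when $\Lambda^{2D}\ll N\ll\Lambda$, so $\mathcal C_D$ is rigid by Theorem 1(i).

Class (a) is $\mathcal F(\mathcal C_D)$. In class (b), $s_\gamma(\ell)$ converges to a positive limit and $\Gamma_{\gamma,\ell}\to\delta_0$.

In class (c), let $2d$ be the index. Condition (2) follows from $\sum_{|j|\le r}\gamma(j)\le2s_\gamma(2r)$ and Potter's bound [17], which gives $s_\gamma(2r)\le C(r/\ell)^{2D}s_\gamma(\ell)$ for $r\ge\ell\ge\ell_0$. Every vague limit $\Gamma$ has $\Phi_\Gamma(r)=r^{2d}$. The function $r\Phi_\Gamma(r)=\int(r-|u|)_+\,d\Gamma$ determines an even measure, so $\Gamma=\Pi_d$. ∎

### A.7 | Proof of Theorem 4

We construct $\gamma=\gamma^\Gamma$ with

$$\Gamma=\delta_0+\sum_{i\ge1}\frac{a_i}{2i}\,e^{-a_i|u|}\,du,\qquad a_{i+1}\le a_i/2 .$$

For any such $\Gamma$, we have $\Phi_\Gamma\ge1$ and

$$0\le\Phi_\Gamma(2r)-\Phi_\Gamma(r)\le C\sum_i i^{-1}\min\{a_ir,(a_ir)^{-1}\}\longrightarrow0\qquad(r\to\infty).$$

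The limit holds because the sum of the minima is bounded, each minimum tends to zero, and $i^{-1}\to0$. Thus $s_\gamma$ is slowly varying.

The $a_i$ are chosen in stages. At stage $p$, suppose that $a_1,\dots,a_I$ have been chosen. Let $\Gamma'$ be the corresponding partial sum, and let $\sigma^2$ be its total mass. Choose $I'$ with $\sum_{I<i\le I'}i^{-1}\ge\sigma^2$, and put

$$g(u)=\sum_{I<i\le I'}i^{-1}2^{-i-1}\exp(-2^{-i}|u|),\qquad \ell_*=\min\mathcal L_n .$$

Then $\int g\ge\sigma^2$.

First take errors with the fixed summable autocovariance $\gamma^{\Gamma'}$. Take a Gaussian random mean whose autocovariance is the discretization of $g(u)\,du$ at scale $\ell_*$. Both covariance matrices have bounded norm. The calculation of (16) and the concentration step of Lemma 2 give, uniformly in $\ell$,

$$L(\ell)=\frac n{\ell_*}R(\ell/\ell_*)\{1+o_p(1)\},\qquad R(x)=g(0)+\frac1x\Big\{\frac35\sigma^2+\int(K*K-2K)(u/x)\,g(u)\,du\Big\}.$$

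Here we used $K*K(0)=3/5$. As $x\to\infty$, the expression in braces tends to $\frac35\sigma^2-\frac9{10}\int g<0$. So $R(x)\to g(0)$, while $\inf_{x\ge1}R<g(0)$. The assumed optimality of the selector therefore gives a constant $X$ with $P(\widehat\ell\le X\ell_*)\to1$.

The same data arise with $\lambda=0$ if the random mean is absorbed into the errors. This amounts to adding to $\Gamma'$ the terms with $a_i=2^{-i}/\ell_*$ for $I<i\le I'$. The loss is now $|A_\ell y|^2$. By Lemma 1 and the same concentration argument, it is at least $cn/\ell_*$ for all $\ell\le X\ell_*$, with probability tending to one. At $\ell=\max\mathcal L_n$, its expectation is at most $C\|A_\ell\|_F^2\le Cn/\max\mathcal L_n=o(n/\ell_*)$. Hence the loss ratio tends to infinity in probability.

Fix $n=n_p$ so large that the ratio exceeds $p$ with probability at least $1-1/p$, and that $\ell_*$ is no smaller than at the previous stage. This fixes $a_{I+1},\dots,a_{I'}$.

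The variance added at this stage is at most $g(0)/\ell_*$, which can be made arbitrarily small by increasing $n_p$. All the Gaussian laws involved are nondegenerate. We can therefore arrange that the later stages together change the law of the first $n_p$ observations by less than $1/p$ in total variation. For the final $\gamma$, the loss ratio at sample size $n_p$ exceeds $p$ with probability at least $1-2/p$. ∎
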